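\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Second-order conditions for $C^{1,1}$ problems]{On second-order optimality conditions for $C^{1,1}$ optimization problems: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An and Tuyen obtained necessary optimality conditions for $C^{1,1}$ problems with inequality and equality constraints in terms of the limiting second-order subdifferential of the Lagrangian. We give a short proof of their theorem, at full strength, from the definitions. The required second-order subgradient is produced by the one-variable mean value theorem and a minimization over a ball. No nonsmooth Taylor formula, subdifferential calculus or Rademacher theorem is used. The same argument yields their sufficient condition.
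\end{abstract}

\maketitle

\section{Introduction}

Second-order optimality conditions for problems whose data have locally Lipschitz gradients have been studied for more than forty years. Hiriart-Urruty, Strodiot and Nguyen~\cite{HSN} expressed them through generalized Hessian matrices, for which they developed calculus rules and a Taylor expansion. Liu and K\v{r}\'{\i}\v{z}ek~\cite{LK} worked instead with generalized second-order directional derivatives.

A further substitute for the Hessian is the limiting second-order subdifferential of Mordukhovich~\cite{M92,M06}. Chieu, Lee and Yen~\cite{CLY} applied it to unconstrained problems, and Huy and Tuyen~\cite{HT} used a symmetric variant. Feng and Li~\cite[Theorem~3.1]{FL} proved a Taylor formula for it, in the form of two inequalities. Khanh et al.~\cite{KKMP} gave necessary conditions based on a smaller construction, which may be empty for a $C^{1,1}$ function.

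An and Tuyen~\cite[Theorem~3.5]{AT} treated inequality and equality constraints. Their main theorem, Theorem~\ref{main} below, provides Lagrange multipliers under metric subregularity. For each multiplier and each direction $v$ in an associated tangent cone, it also provides a second-order subgradient $z$ of the Lagrangian with $\langle z,v\rangle\ge0$, and with strict inequality if $v\ne0$ and quadratic growth holds. Their proof obtains the multipliers from the Abadie constraint qualification and Motzkin's theorem. It then moves feasible points $\bar x+t_kv_k$ to the ray $\bar x+\R_+v$, estimates the error, applies the Feng--Li formula on the ray, and invokes the homogeneity, local boundedness and closedness of the second-order subdifferential. The recent versions for sparse optimization, \cite[Theorem~3.1]{HJT1} and \cite[Theorem~6]{HJT2}, use the same second-order argument. The nonstrict inequality can also be deduced from~\cite{HSN} through the relation between coderivatives and generalized Jacobians~\cite[Theorem~9.62]{RW}, which rests on Rademacher's theorem. Each of these routes depends on a nonsmooth Taylor formula and on the calculus needed to prove it.

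Our proof needs neither. We construct a Fr\'echet normal $(z_k,-v_k)$ to the graph of the gradient of the Lagrangian by minimizing an explicit continuous function over a ball. The limiting normal cone allows both components of a normal to vary, so $v_k$ never has to be replaced by $v$. Hence there is no error term to estimate, and the limit of the normals is a second-order subgradient by definition. The strict and nonstrict inequalities are proved together. The multipliers come from the least-norm point of a polytope, without the Abadie condition or a theorem of the alternative. The classical ideas behind these steps are credited in Remarks~\ref{rem-lemmas} and~\ref{rem-main}.

Section~\ref{S2} contains the definitions and two short lemmas. The necessary conditions are proved in Section~\ref{S3}. In Section~\ref{S4} the same lemmas give the sufficient condition of~\cite{AT}. The last section contains closing comments.

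\section{Preliminaries}\label{S2}

All spaces are Euclidean. We write $\varphi\in C^{1,1}(\R^n)$ if $\varphi\colon\R^n\to\R$ is differentiable and $\nabla\varphi$ is locally Lipschitz.

\begin{definition}[see \cite{M06,RW}]
Let $\bar x\in\Omega\subset\R^n$.
\par (i) The \emph{contingent cone} $T(\bar x,\Omega)$ consists of all $v$ for which there are $t_k\to0^+$ and $v_k\to v$ with $\bar x+t_kv_k\in\Omega$.
\par (ii) The \emph{Fr\'echet normal cone} $\widehat N(\bar x,\Omega)$ consists of all $u$ such that $\langle u,x-\bar x\rangle\le o(\|x-\bar x\|)$ as $x\to\bar x$ in $\Omega$.
\par (iii) The \emph{limiting normal cone} $N(\bar x,\Omega)$ consists of all limits of vectors $u_k\in\widehat N(x_k,\Omega)$, where $x_k\to\bar x$ in $\Omega$.
\end{definition}

The limiting second-order subdifferential is the coderivative of the limiting subdifferential mapping. For a $C^1$ function that mapping is the gradient, so the definition takes the following form.

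\begin{definition}[see \cite{M92,M06}]
The \emph{limiting second-order subdifferential} of $\varphi\in C^{1,1}(\R^n)$ at $\bar x$ is given by
\[
\partial^2\varphi(\bar x)(v):=\big\{z\in\R^n\mid (z,-v)\in N\big((\bar x,\nabla\varphi(\bar x)),\gph\nabla\varphi\big)\big\},\quad v\in\R^n,
\]
where $\gph\nabla\varphi:=\{(x,\nabla\varphi(x))\mid x\in\R^n\}$.
\end{definition}

The first lemma says how to recognize elements of this set.

\begin{lemma}\label{limit}
Let $\varphi\in C^{1,1}(\R^n)$, $y_k\to\bar x$ and $v_k\to v$. Suppose that, for each fixed $k$, the vector $z_k$ satisfies
\begin{equation}\label{normal}
\langle z_k,x-y_k\rangle-\langle v_k,\nabla\varphi(x)-\nabla\varphi(y_k)\rangle\le o(\|x-y_k\|)\quad\text{as }x\to y_k.
\end{equation}
Then a subsequence of $\{z_k\}$ converges to some $z\in\partial^2\varphi(\bar x)(v)$.
\end{lemma}

\begin{proof}
Let $\ell$ be a Lipschitz constant of $\nabla\varphi$ near $\bar x$. Put $x=y_k+\tau z_k$ in~\eqref{normal}, divide by $\tau$ and let $\tau\to0^+$. For large $k$ this gives $\|z_k\|^2\le\ell\|v_k\|\|z_k\|$. Hence $\{z_k\}$ is bounded, and a subsequence converges to some $z$.

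Since $\|x-y_k\|\le\|(x,\nabla\varphi(x))-(y_k,\nabla\varphi(y_k))\|$, inequality~\eqref{normal} shows that $(z_k,-v_k)$ is a Fr\'echet normal to $\gph\nabla\varphi$ at $(y_k,\nabla\varphi(y_k))$. Thus $(z,-v)$ is a limiting normal at $(\bar x,\nabla\varphi(\bar x))$.
\end{proof}

The second lemma will supply inequalities of the form~\eqref{normal}. Its proof uses a penalty which vanishes on the ray from $a$ through $b$ and never increases in the direction $b-a$.

\begin{lemma}\label{ball}
Let $\psi\colon\R^n\to\R$ be continuous and let $\psi(a)<\psi(b)$. Then there are $y,w\in\R^n$ such that $\|y-a\|<\|b-a\|$, $\langle w,b-a\rangle\ge0$, and
\begin{equation}\label{sub}
\psi(x)-\psi(y)\ge\langle w,x-y\rangle+o(\|x-y\|)\quad\text{as }x\to y.
\end{equation}
\end{lemma}

\begin{proof}
Translate so that $a=0$, and put
\[
q(x):=\big(\|b\|\|x\|-\langle b,x\rangle\big)^2.
\]
This function is differentiable everywhere, with $\nabla q(0)=0$ and
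\[
\langle\nabla q(x),b\rangle=-2\,\frac{\|b\|}{\|x\|}\,q(x)\le0\quad\text{for }x\ne0.
\]
On the sphere $S:=\{x\mid\|x\|=\|b\|\}$ it vanishes only at $b$. We have $\psi>\psi(0)$ on an open neighborhood of $b$. On the rest of $S$, which is compact, $\psi$ is bounded and $q$ is bounded away from zero. Hence, for some $K>0$,
\[
\psi(x)+Kq(x)>\psi(0)=\psi(0)+Kq(0)\quad\text{for all }x\in S.
\]
The minimum of $\psi+Kq$ over the ball $\|x\|\le\|b\|$ is therefore attained at an interior point $y$. For $x$ near $y$ we get $\psi(x)-\psi(y)\ge-K(q(x)-q(y))$, so $w:=-K\nabla q(y)$ has the required properties.
\end{proof}

\begin{remark}\label{rem-lemmas}
We claim no novelty for the statements of these lemmas. Lemma~\ref{limit} is essentially the easy inclusion in the scalarization formula \cite[Theorem~1.90]{M06}, together with the usual Lipschitz bound. Lemma~\ref{ball} is a simple finite-dimensional relative of the mean value theorems of Zagrodny~\cite{Z}, Clarke and Ledyaev~\cite{CL}, and Aussel, Corvellec and Lassonde~\cite{ACL}. Penalizing the distance to a segment, or its square, is a standard device in that subject. With the penalty $q$, the sign of $\langle w,b-a\rangle$ is correct wherever the minimizer lies. One value of $K$ is thus enough, and no variational principle or sum rule is needed.
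\end{remark}

\section{Second-order necessary optimality conditions}\label{S3}

Let $I=\{1,\dots,m\}$, $J=\{1,\dots,p\}$ and $f,g_i,h_j\in C^{1,1}(\R^n)$. We consider the problem
\begin{equation}\tag{P}\label{P}
\min\{f(x)\mid x\in X\},
\end{equation}
where
\[
X:=\{x\in\R^n\mid g_i(x)\le0,\ i\in I,\ \ h_j(x)=0,\ j\in J\}.
\]
For $\bar x\in X$, let $I^0(\bar x):=\{i\in I\mid g_i(\bar x)=0\}$.

\begin{definition}
A point $\bar x\in X$ is a \emph{local solution} of~\eqref{P} if
\begin{equation}\label{growth}
f(x)\ge f(\bar x)+\frac{\rho}{2}\|x-\bar x\|^2\quad\text{for all }x\in X\text{ near }\bar x
\end{equation}
holds with $\rho=0$. It is an \emph{isolated local solution of order $2$} (see~\cite{Aus}) if~\eqref{growth} holds with some $\rho>0$.
\end{definition}

Requiring strict inequality for $x\ne\bar x$ does not change the second notion, because $\rho$ may be decreased.

\begin{definition}
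The \emph{metric subregularity constraint qualification} (MSCQ) holds at $\bar x\in X$ if, for some $\kappa>0$ and all $x$ near $\bar x$,
\[
\dist(x,X)\le\kappa\,r(x),\quad\text{where}\quad r(x):=\sum_{i\in I}\max\{g_i(x),0\}+\sum_{j\in J}|h_j(x)|.
\]
\end{definition}

\begin{definition}
The \emph{Lagrangian} of~\eqref{P} and the set of \emph{Lagrange multipliers} at $\bar x\in X$ are
\begin{gather*}
\mathcal L(x,\lambda,\mu):=f(x)+\sum_{i\in I}\lambda_ig_i(x)+\sum_{j\in J}\mu_jh_j(x),\\
\Lambda(\bar x):=\{(\lambda,\mu)\in\R^m_+\times\R^p\mid\nabla_x\mathcal L(\bar x,\lambda,\mu)=0,\ \lambda_ig_i(\bar x)=0,\ i\in I\}.
\end{gather*}
\end{definition}

Second-order subdifferentials of $\mathcal L$ are taken with respect to $x$. Given $(\bar\lambda,\bar\mu)\in\Lambda(\bar x)$, we put
\[
X^0:=\{x\in X\mid g_i(x)=0\text{ whenever }\bar\lambda_i>0\}.
\]
Since $\bar\lambda_i>0$ forces $i\in I^0(\bar x)$, this set contains $\bar x$ and agrees with the set $X^0$ of~\cite{AT}.

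\begin{theorem}[{An and Tuyen \cite[Theorem~3.5]{AT}}]\label{main}
Let $\bar x$ be a local solution of~\eqref{P} at which the MSCQ holds.
\par {\rm (i)} We have $\langle\nabla f(\bar x),v\rangle\ge0$ for all $v\in T(\bar x,X)$, and $\Lambda(\bar x)\ne\emptyset$.
\par {\rm (ii)} For every $(\bar\lambda,\bar\mu)\in\Lambda(\bar x)$ and every $v\in T(\bar x,X^0)$, some $z\in\partial^2\mathcal L(\bar x,\bar\lambda,\bar\mu)(v)$ satisfies $\langle z,v\rangle\ge0$.
\par {\rm (iii)} If $\bar x$ is an isolated local solution of order $2$, then for every $(\bar\lambda,\bar\mu)\in\Lambda(\bar x)$ and every $v\in T(\bar x,X^0)\setminus\{0\}$, some $z\in\partial^2\mathcal L(\bar x,\bar\lambda,\bar\mu)(v)$ satisfies $\langle z,v\rangle>0$.
\end{theorem}

\begin{proof}
Translate so that $\bar x=0$.

(i) If $t_kv_k\in X$ with $t_k\to0^+$ and $v_k\to v$, then
\[
\langle\nabla f(0),v\rangle=\lim_{k\to\infty}\frac{f(t_kv_k)-f(0)}{t_k}\ge0.
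\]
Now let $v\in\R^n$ be arbitrary. As $t\to0^+$, we have $r(tv)=t\sigma(v)+o(t)$, where
\[
\sigma(v):=\sum_{i\in I^0(0)}\max\{\langle\nabla g_i(0),v\rangle,0\}+\sum_{j\in J}|\langle\nabla h_j(0),v\rangle|.
\]
The MSCQ gives $x_t\in X$ with $\|x_t-tv\|\le\kappa t\sigma(v)+o(t)$. In particular $x_t=O(t)$. With $M:=\kappa\|\nabla f(0)\|$ we obtain, for small $t>0$,
\[
0\le f(x_t)-f(0)=\langle\nabla f(0),x_t\rangle+o(t)\le t\big[\langle\nabla f(0),v\rangle+M\sigma(v)\big]+o(t).
\]
So the bracket is nonnegative. It equals $\max_{u\in D}\langle u,v\rangle$ for the polytope
\[
D:=\Big\{\nabla f(0)+\sum_{i\in I^0(0)}\lambda_i\nabla g_i(0)+\sum_{j\in J}\mu_j\nabla h_j(0)\ \Big|\ 0\le\lambda_i\le M,\ |\mu_j|\le M\Big\}.
\]
The least-norm point $\bar u$ of $D$ satisfies $\langle u,\bar u\rangle\ge\|\bar u\|^2$ for all $u\in D$. Taking $v=-\bar u$ gives $0\le-\|\bar u\|^2$. Hence $0\in D$, and setting $\lambda_i=0$ for $i\notin I^0(0)$ yields a multiplier.

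(ii) and (iii). Fix $(\bar\lambda,\bar\mu)\in\Lambda(0)$ and $v\in T(0,X^0)$, and write $L:=\mathcal L(\cdot,\bar\lambda,\bar\mu)$. Then $\nabla L(0)=0$, and $L=f$ on $X^0$. Both assertions follow once we show that~\eqref{growth}, with any $\rho\ge0$, implies
\begin{equation}\label{goal}
\langle z,v\rangle\ge\rho\|v\|^2\quad\text{for some }z\in\partial^2L(0)(v).
\end{equation}

If $v=0$, take $z=0$. Otherwise choose $t_k\to0^+$ and nonzero $v_k\to v$ with $t_kv_k\in X^0$. Put $\rho_k:=\rho-1/k$ and
\begin{equation}\label{aux}
\theta_k(t):=L(tv_k)-\frac{\rho_k}{2}\|tv_k\|^2,\qquad\psi_k(x):=\langle\nabla L(x)-\rho_kx,v_k\rangle,
\end{equation}
so that $\theta_k'(t)=\psi_k(tv_k)$. For large $k$, condition~\eqref{growth} gives $\theta_k(t_k)>\theta_k(0)$. By the classical mean value theorem there is $s_k\in(0,t_k)$ with
\[
\psi_k(s_kv_k)>0=\psi_k(0).
\]
Apply Lemma~\ref{ball} to $\psi_k$ with $a=0$ and $b=s_kv_k$. It gives $y_k\to0$ and $w_k$ with $\langle w_k,v_k\rangle\ge0$. For the function $\psi_k$, inequality~\eqref{sub} is exactly~\eqref{normal} with $\varphi=L$ and
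\[
z_k:=w_k+\rho_kv_k.
\]
By Lemma~\ref{limit}, a subsequence of $\{z_k\}$ converges to some $z\in\partial^2L(0)(v)$. Passing to the limit in $\langle z_k,v_k\rangle\ge\rho_k\|v_k\|^2$ gives~\eqref{goal}.
\end{proof}

\begin{remark}\label{rem-main}
The proof of (i) is a linearized form of the exact penalty argument of Clarke and Ioffe; see~\cite{Cl} and \cite[Section~8.2.2]{Io}. Multiplier bounds of the type $\kappa\|\nabla f(\bar x)\|$ under the MSCQ are known~\cite{GY,MM}. The estimate~\eqref{goal} also appears inside the proof in~\cite{AT}. As in that proof, the MSCQ serves only to provide a multiplier.
\end{remark}

\section{Second-order sufficient optimality conditions}\label{S4}

Interchanging the points $a$ and $b$ in the preceding proof gives the sufficient condition. For $\bar x\in X$, the \emph{critical cone} $C(\bar x)$ is the set of all $v$ such that
\[
\langle\nabla f(\bar x),v\rangle=0,\quad\langle\nabla g_i(\bar x),v\rangle\le0\ \ (i\in I^0(\bar x)),\quad\langle\nabla h_j(\bar x),v\rangle=0\ \ (j\in J).
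\]

\begin{theorem}[{An and Tuyen \cite[Theorem~4.1]{AT}}]\label{suff}
Let $\bar x\in X$ and $(\bar\lambda,\bar\mu)\in\Lambda(\bar x)$. If $\langle z,v\rangle>0$ whenever $0\ne v\in T(\bar x,X)\cap C(\bar x)$ and $z\in\partial^2\mathcal L(\bar x,\bar\lambda,\bar\mu)(v)$, then~\eqref{growth} holds for some $\rho>0$.
\end{theorem}

\begin{proof}
Again let $\bar x=0$ and $L:=\mathcal L(\cdot,\bar\lambda,\bar\mu)$. If the conclusion fails, there are $t_k\to0^+$ and unit vectors $v_k$ with
\[
t_kv_k\in X,\qquad f(t_kv_k)<f(0)+\frac{t_k^2}{2k}.
\]
We may assume that $v_k\to v$, so $v$ is a unit vector in $T(0,X)$. Difference quotients show that $v$ satisfies the conditions on $g_i$ and $h_j$ in the definition of $C(0)$, and that $\langle\nabla f(0),v\rangle\le0$. The former conditions and $\nabla L(0)=0$ give $\langle\nabla f(0),v\rangle\ge0$. Thus $v\in C(0)$.

Define $\theta_k$ and $\psi_k$ by~\eqref{aux} with $\rho_k:=1/k$. Since $L\le f$ on $X$ and $L(0)=f(0)$, we have $\theta_k(t_k)<\theta_k(0)$. Hence $\psi_k(s_kv_k)<0=\psi_k(0)$ for some $s_k\in(0,t_k)$. Lemma~\ref{ball}, with $a=s_kv_k$ and $b=0$, gives $y_k$ and $w_k$ such that $\|y_k\|<2s_k$, $\langle w_k,v_k\rangle\le0$, and $z_k:=w_k+\rho_kv_k$ satisfies~\eqref{normal} with $\varphi=L$. As $\langle z_k,v_k\rangle\le1/k$, Lemma~\ref{limit} yields $z\in\partial^2L(0)(v)$ with $\langle z,v\rangle\le0$. This contradicts the hypothesis.
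\end{proof}

The next example shows that the constant in~\eqref{goal} is sharp and that the hypothesis of Theorem~\ref{suff} is not necessary.

\begin{example}
Let $n=2$, $m=p=1$, $\bar x=0$ and
\[
f(x)=x_2+\tfrac12x_1^2,\qquad g_1(x)=-x_1,\qquad h_1(x)=x_2-\tfrac12x_1|x_1|.
\]
Then $X=\{(t,t^2/2)\mid t\ge0\}$ and $f(x)=x_1^2$ on $X$, so~\eqref{growth} holds for every $\rho<2$. The only multiplier is $(\bar\lambda,\bar\mu)=(0,-1)$, for which $X^0=X$ and $L(x)=(\max\{x_1,0\})^2$.

Take $v=(1,0)\in T(0,X)\cap C(0)$. By \cite[Theorem~1.90]{M06}, the set $\partial^2L(0)(v)$ is the subdifferential at $0$ of the convex function $\langle v,\nabla L(x)\rangle=2\max\{x_1,0\}$, namely $[0,2]\times\{0\}$. The largest value of $\langle z,v\rangle$ is $2$, so $\rho$ cannot be replaced in~\eqref{goal} by $c\rho$ with $c>1$. The smallest value is $0$, so the hypothesis of Theorem~\ref{suff} fails although its conclusion holds.
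\end{example}

\section{Concluding remarks}

The necessary and the sufficient second-order conditions of~\cite{AT} both reduce to the classical mean value theorem and one minimization over a ball. The Lipschitz continuity of the gradients is used only once, to bound $\{z_k\}$ in Lemma~\ref{limit}. The form of the constraints plays no role in the proof of~\eqref{goal}. That proof applies to any $L\in C^{1,1}(\R^n)$ with $\nabla L(\bar x)=0$, with $X^0$ replaced by any set containing $\bar x$ on which $L$ satisfies the growth inequality in~\eqref{growth}.

\end{document}
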